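# When Does Exact Confidence-Weighted Learning Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact confidence-weighted (CW) learning updates a Gaussian over linear classifiers so that each new example is classified correctly with probability $\eta$. We ask whether its mean converges to the target when the inputs are i.i.d. Gaussian and the labels are noiseless. We settle almost sure convergence for every dimension $d\ge2$ and every $\eta\in(1/2,1)$. It holds exactly when $d=2$ and $\eta\le\Phi(\sqrt2)\approx0.921$, and the risk is then at most $n^{-1+o(1)}$. In all other cases the classifier reverses itself infinitely often: a single correctly labeled example takes its risk from below $\varepsilon$ to above $1-\varepsilon$. For every $\varepsilon$, such reversals are as numerous as mistakes, up to a constant factor.

## 1 Introduction

CW learning [6] keeps a mean weight vector together with a covariance matrix that sets the size and direction of each update. Crammer, Dredze and Pereira [2] solved its defining optimization problem exactly and proved a mistake bound for the resulting algorithm, CW-Stdev. They also tested it on noiseless Gaussian data in $\mathbb R^{20}$, where it had the lowest test error of the methods compared. Later variants [4, 12] soften the update, on the grounds that a mislabeled example can move the classifier a long way.

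To our knowledge, nobody has asked what happens when that experiment is left running. Convergence seems likely, since no label is wrong, no adversary chooses the order, and the covariance only shrinks. We show that it almost surely fails in every dimension above two, at every confidence level. The mean points almost exactly at the target, and one round later it points almost exactly away. This recurs so often that reversed classifiers make a constant fraction of all mistakes. In the plane there is a sharp threshold in the confidence.

The proof rests on a conservation law of the exact update, which limits how many confident mistakes the algorithm can make. If the algorithm became nearly certain about the sign of its weight along the target, random data would force more confident mistakes than the law permits. So the uncertainty about that sign keeps returning, and then a bounded number of informative examples can flip it.

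Section 2 fixes the model and Section 3 derives the conservation law. Section 4 controls the conditioning of the covariance and states the main theorem. Earlier work is discussed in Section 5.

## 2 Confidence-Weighted Learning from Random Examples

Let $d\ge2$, $k=d-1$ and $\phi=\Phi^{-1}(\eta)\in(0,\infty)$. The target is a unit vector $e$, which we take as the first coordinate vector and index by $0$. We multiply each input by its label. An example is then a vector $x=(t,g)$ with $t=e\cdot x\ge0$ and $g\in\mathbb R^k$. It is *equatorial* if $t=0$.

**Assumption.** The examples are i.i.d., and $x/\|x\|$ has a density between $1/\Lambda$ and $\Lambda$ relative to the uniform distribution on the hemisphere $\{t\ge0\}$.

Every nondegenerate Gaussian input distribution satisfies this for some $\Lambda$.

The state after $n$ rounds is $S_n=(\mu_n,\Sigma_n)$, with $S_0=(0,I)$ and a full covariance matrix. Round $i$ is a mistake if $\mu_{i-1}\cdot x_i\le0$, and $M_n$ counts mistakes. The risk is $R(\mu)=\Pr[\mu\cdot x\le0]$. If $\mu$ makes angle $\vartheta$ with $e$, then $R(\mu)\le\Lambda\vartheta/\pi$ and $1-R(\mu)\le\Lambda(1-\vartheta/\pi)$.

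Round $i$ is an *$\varepsilon$-reversal* if
$$R(\mu_{i-1})\le\varepsilon\qquad\text{and}\qquad R(\mu_i)\ge1-\varepsilon .$$
We write $V_n(\varepsilon)$ for the number of these among the first $n$ rounds.

Unless stated otherwise, positive constants $c,C$ depend only on $d,\phi,\Lambda$ and may change from line to line. We write $\|x\|_Q^2=x^\top Qx$ and $m^-=\max(-m,0)$.

## 3 Update Rule

### 3.1 A One-Parameter Form

For a state $S$ and an example $x$, let $v=x^\top\Sigma x$, and let $m=m(x)=\mu\cdot x/\sqrt v$ be the normalized margin. Nothing changes if $\mu\cdot x\ge\phi\sqrt v$. Otherwise define $s\in(0,1)$, $a$ and $b$ by
$$(1+\phi^2)s^2-\phi ms=1,\qquad a=\phi s-m=\frac{1-s^2}{\phi s},\qquad b=\frac1{s^2}-1=\frac{\phi a}{s}.\tag{1}$$
The new state $F(S,x)$ is
$$\mu'=\mu+a\frac{\Sigma x}{\sqrt v},\qquad \Sigma'=\Sigma-(1-s^2)\frac{\Sigma xx^\top\Sigma}{v}.\tag{2}$$
This is the update of [2], with $s=\sqrt{u/v}$ and $a=\alpha\sqrt v$ in that paper's notation. In terms of $P=\Sigma^{-1}$ and $\theta=P\mu$, it reads
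$$P'=P+b\frac{xx^\top}{v},\qquad\theta'=\theta+(1+\phi^2)a\frac{x}{\sqrt v}.\tag{3}$$
In particular $\theta_0=e\cdot\theta$ is nonnegative throughout a run.

The factor $s$ increases with $m$. It equals $(1+\phi^2)^{-1}$, $(1+\phi^2)^{-1/2}$ and $1$ at $m=-\phi$, $0$ and $\phi$ respectively. By (1),
$$\phi m^-\le 1/s\le1+\phi^2+\phi m^-.\tag{4}$$

The update ignores the length of $x$. It is also equivariant: if $G$ is invertible and $GS=(G\mu,G\Sigma G^\top)$, then $F(GS,G^{-\top}x)=G\,F(S,x)$, with the same value of $m$.

### 3.2 A Conservation Law

Let $Z=\mu^\top\Sigma^{-1}\mu$ and $L=-\log\det\Sigma$. Call a round *strong* if $m\le\phi/2$, and let $N_n\ge M_n$ count the strong rounds.

**Lemma 1** *Each update adds $\phi^2-m^2$ to $Z$ and adds $\ell=2\log(1/s)$ to $L$. On every input sequence,*
$$Z_n+N_n+\sum_{i\le n}(m_i^-)^2\le CL_n.\tag{5}$$

**Proof:** By equivariance we may take $\Sigma=I$ and $x$ a coordinate vector. Only that coordinate changes, and its mean and variance go from $(m,1)$ to $(\phi s,s^2)$. This gives both increments.

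On $[-\phi,\phi]$, $m$ is a Lipschitz function of $\ell$, so $\phi^2-m^2\le C\ell$ there. Summing gives $Z_n+\sum_{m_i<-\phi}(m_i^2-\phi^2)\le CL_n$. Every strong round has $\ell\ge c$, so $N_n\le CL_n$, and (5) follows. ■

## 4 Analysis

We use the conditional Borel–Cantelli law in the following form [7]. If the $X_i$ are adapted, nonnegative and uniformly bounded, then almost surely
$$\sum_{i\le n}X_i=(1+o(1))\sum_{i\le n}\mathrm E[X_i\mid\text{past}]+O(1).\tag{6}$$

### 4.1 Conditioning of the Covariance

For a generic state write $\mu=(\mu_0,\delta)$ and $h^2=\Sigma_{00}$, and let $A$ be the lower right $k\times k$ block of $\Sigma$. Put
$$Q=\Sigma+\mu\mu^\top,\qquad \nu^2=\|\delta\|^2+\operatorname{Tr}A,\qquad\omega=\frac{\nu}{\sqrt{\operatorname{Tr}Q}}\le1,\qquad\kappa=\nu^2\operatorname{Tr}P\ge1.$$
Here $\omega$ is the angular scale of the state, and $\kappa$ acts as a condition number.

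**Lemma 2** *There are constants $K,c_0>0$ such that the following hold almost surely. First, $L_n\ge(2-o(1))\log n$. Second, for all large $n$, at least $c_0L_n$ of the first $n$ rounds are strong and begin in a state with $\kappa\le K$.*

**Proof:** We first show that
$$\Pr[\text{the next round is strong}\mid S]\ge c\omega.\tag{7}$$
Choose a unit $f\in\mathbb R^k$ with $\|(0,f)\|_Q\ge\nu/\sqrt k$ and $\delta\cdot f\le0$. The function $\psi(x)=\mu\cdot x-\frac\phi2\|x\|_\Sigma$ satisfies $\psi(0,f)\le-c\nu$ and
$$|\psi(t,g)-\psi(0,f)|\le(1+\phi/2)\,\nu\,(t/\omega+\|g-f\|).$$
Hence $\psi\le0$ when $t\le c\omega$ and $\|g-f\|\le c$, which proves (7).

Since $\Sigma\preceq I$, we have $\nu^2\ge e^{-L}$ and $\operatorname{Tr}Q\le d+Z$. Combining (5), (6) and (7),
$$CL_n\ge N_n\ge c\,n\,e^{-L_n/2}(1+L_n)^{-1/2}-O(1).$$
This gives the first claim.

For the second, let $\Delta_i=\log(\operatorname{Tr}P_i/\operatorname{Tr}P_{i-1})$. The inequality of arithmetic and geometric means gives $\sum_{i\le n}\Delta_i\ge L_n/d$. For an update on a unit example,
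$$\Delta=\log\Bigl(1+\frac{b}{v\operatorname{Tr}P}\Bigr)\le\ell.$$
If $m<-B_0\le-1$, then (4) gives $\ell\le Cm^2/B_0$. By (5) we can fix $B_0$ so that these rounds contribute at most $L_n/2d$.

For the remaining updates, $b\le C$ and $x^\top Qx=(1+m^2)v\le Cv$. With $u$ a top unit eigenvector of $Q$, they satisfy
$$\Delta\le C\min\Bigl\{1,\frac1{\operatorname{Tr}P\,\operatorname{Tr}Q\,(u\cdot x)^2}\Bigr\}.$$
Because $\Pr[|u\cdot x|\le r]\le Cr$, the right side has expectation at most $C(\operatorname{Tr}P\operatorname{Tr}Q)^{-1/2}=C\omega/\sqrt\kappa$. Let $N_n'$ be the count in the lemma. By (6) and (7),
$$L_n/2d\le C\bigl(N_n'+K^{-1/2}N_n\bigr)+O(1),$$
with $C$ independent of $K$. Since $N_n\le CL_n$, a large enough $K$ completes the proof. ■

### 4.2 Convergence and Reversal

**Theorem 3** *Run CW-Stdev on examples that satisfy the assumption of Section 2.*

*(a) Suppose that $d\ge3$, or that $d=2$ and $\phi>\sqrt2$. For every $\varepsilon\in(0,1/2)$ there are $c,C>0$, depending only on $d,\phi,\Lambda,\varepsilon$, such that almost surely, for all large $n$, both $V_n(\varepsilon)$ and $M_n$ lie between $cL_n$ and $CL_n$. In particular, $V_n(\varepsilon)=\Theta(M_n)=\Omega(\log n)$, and*
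$$\liminf_n R(\mu_n)=0,\qquad\limsup_n R(\mu_n)=1.$$

*(b) Suppose that $d=2$ and $\phi\le\sqrt2$. Then $R(\mu_n)\le n^{-1+o(1)}$ almost surely.*

The appendix contains the proof. Two informal observations explain the statement.

First, a small covariance does not force a small change of direction. In the limiting case $\Sigma=\mu\mu^\top/Z$, every mistake has $m=-\sqrt Z$, and (2) gives $\mu'=-(\phi s/\sqrt Z)\mu$. The mean can move only along its own line, so it corrects the mistake by passing through the origin.

Second, our route to such a state begins by making the error $\delta$ large relative to its own covariance $A$. When $d\ge3$, an equatorial example can be orthogonal to $\delta$, and by Lemma 1 each such example adds $\phi^2$ to $\delta^\top A^{-1}\delta$. In the plane there is no such example. A small update there moves the mean by about $2(1-s)/\phi$ standard deviations and shortens the confidence radius by $\phi(1-s)$. The mean keeps up exactly when $\phi^2\le2$.

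## 5 Related Work

The closest result is the mistake bound of Crammer, Dredze and Pereira [2]; see also their journal paper [3]. Wang, Zhao and Hoi [12] state a bound with the same right-hand side for soft CW learning. These bounds contain $\mu^{*\top}P_n\mu^*$, which depends on the run, and they do not decide convergence. Indeed, under the margin condition $\mu^*\cdot x_i\ge\|x_i\|$ considered in [2], equation (3) and Lemma 1 give
$$\mu^{*\top}P_n\mu^*\ge\operatorname{Tr}P_n-d\ge d\bigl((1+\phi^2)^{M_n/d}-1\bigr).$$
This term is thus exponential in the number it bounds. In the setting of Theorem 3(a), the log-determinant alone has the correct order.

AROW [4], the algorithms of Orabona and Crammer [10], and soft CW [12] modify the update so that it tolerates nonseparable data. Wang et al. trace drastic changes in the CW classifier to mislabeled examples. Theorem 3 shows that the most drastic change possible recurs with no mislabeled example at all.

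Baum [1] analyzed the perceptron under the uniform distribution. Dasgupta, Kalai and Monteleoni [5] showed that a modified perceptron has risk that decreases monotonically, and exponentially in the number of mistakes. By Theorem 3(a), the risk of CW-Stdev is not bounded by any function of $M_n$ that tends to zero. Gaussian approximations to online Bayesian learning [9] have also been studied on random examples, but they match moments and so use a different update.

Rank-one contraction of a metric goes back to Shor's space dilation [11] and is used for online classification in [13]. Deducing recurrence from deterministic controllability is a standard technique for Markov chains [8, Ch. 7]. The difficulty here is that the states are not confined to a compact set and informative examples become arbitrarily rare.

## 6 Conclusion

We determined when exact CW learning converges almost surely on noiseless Gaussian data. Outside the planar range $\phi\le\sqrt2$, its reversals, its mistakes and the log-determinant of its precision all grow at the same rate.

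Reversals may still be sparse among all rounds, so the theorem does not rule out convergence in probability. Its constants come from compactness and may be very small, so it does not predict what a short experiment will show. Convergence in probability and the diagonal version of the algorithm remain open.

## Appendix: Proof of Theorem 3

We first rescale the states of Lemma 2 into a compact set and show that random examples can follow any finite plan. For part (a), we then show that the degenerate part of this set is seldom visited, and we construct a reversal from every other point. For part (b), we find a region that the algorithm enters and never leaves.

### Rescaled States

Let $\Gamma$ be the group of invertible matrices $\operatorname{diag}(\beta,W)$ with $\beta>0$ and $W$ of size $k\times k$. It preserves the half-space of examples and the ray through $e$.

The *rescaling* of $S$ is $\hat S=GS$, where $G=\nu^{-1}\operatorname{diag}(\omega,I)$. In these coordinates an example $(t,g)$ becomes $(t/\omega,g)$ up to length. Let $\mathcal D_\omega$ be the law of its direction. The Jacobian at a unit vector $(t,g)$ is $\omega(\omega^2t^2+\|g\|^2)^{-d/2}$, so
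$$\omega/\Lambda\le\text{density of }\mathcal D_\omega\le\Lambda\omega\|g\|^{-d}.\tag{8}$$

Let $\mathcal K$ be the closure of the set of rescalings of states with $\kappa\le K$ and $\theta_0\ge0$. Call a state *regular* if $\Sigma\succ0$. Call it *frozen* if $\Sigma e=0$, $A\succ0$ and $\mu_0>0$.

**Lemma 4** *The set $\mathcal K$ is compact. Its points with $h>0$ are regular. Its points with $h=0$ are frozen and have $\mu_0\ge(K+1)^{-1/2}$.*

**Proof:** A rescaled state has $\|\delta\|^2+\operatorname{Tr}A=1$ and $\mu_0^2+h^2=1-\omega^2$, which gives compactness. It also has $\Sigma\succeq\operatorname{diag}(\omega^2,I)/K$. Therefore $A\succeq I/K$ and $\mu_0^2+h^2\ge1/(K+1)$.

The lower right block of $P$ has trace at most $K$. The vector $\Sigma e/h$ has $P$-norm $1$ and first coordinate $h$, and its other coordinates have Euclidean norm at most $1$. Hence $h\sqrt{P_{00}}\le1+\sqrt K$. So $P$ stays bounded when $h$ is bounded below.

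Finally, $0\le\theta_0\le P_{00}\mu_0+\sqrt{KP_{00}}$ and $1/P_{00}\le h^2$ give $\mu_0\ge-\sqrt K\,h$. The claims follow on taking limits. ■

Updates preserve both regularity and frozenness, and they do not change $\mu_0$ in a frozen state. At states of either kind, $F$ is jointly continuous for every nonzero example, because $v>0$ or $\mu\cdot x>0$.

### Following a Plan

When $\omega$ is small, most rescaled examples are close to $e$, so a plan must allow for them. A *move* is a map $S\mapsto F(F(S,x),e)$, where $x$ is not parallel to $e$. A *plan* applies $F(\cdot,e)$, then finitely many moves, and then one last example not parallel to $e$. Its *outcome* is the pair of states just before and just after the last example.

A state is *settled* if $\mu_0\ge\phi h$, that is, if $F(\cdot,e)$ fixes it. Every move ends in a settled state.

**Lemma 5** *Let $\mathcal O$ be an open set of pairs of states. Let $\mathcal C$ be a compact set of regular or frozen states, each of which has a plan with outcome in $\mathcal O$. Then there are $T,q>0$ and a neighborhood of $\mathcal C$ with the following property. For every $\omega\in(0,1]$, a run started in this neighborhood on examples from $\mathcal D_\omega$ has, with probability at least $q$, a pair of consecutive states in $\mathcal O$ before its $T$th strong round.*

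**Proof:** Consider the cap $\{\|g\|\le\tau t\}$ and a regular or frozen state $S$. We claim that, as $\tau\to0$ and $\tilde S\to S$, the states reached from $\tilde S$ by nonempty sequences of cap examples converge uniformly to $F(S,e)$. We also claim that only the first example of such a sequence can be strong.

The first example brings the state close to $F(S,e)$ by continuity. If $\mu_0>\phi h$ at $F(S,e)$, later cap examples do nothing. Otherwise $F(S,e)$ is regular with $m(e)=\phi$. On a small fixed neighborhood of it, for small $\tau$, all cap examples satisfy
$$\mu_0>0,\qquad m(x)>\phi/2,\qquad|m(x)-m(e)|\le C\tau,\qquad e^\top\Sigma x\ge h\sqrt v/2.$$
By (2), an update there moves the state by at most $Ca$ and raises $m(e)$ by at least $a/2$. It also satisfies $0<a\le\phi-m(x)\le\phi+C\tau-m(e)$. Let $m_*$ be the value of $m(e)$ after the first example. While the state stays in the neighborhood, the later values of $a$ therefore sum to at most $3\max(0,\phi+C\tau-m_*)$. This tends to zero, so the state never leaves the neighborhood, and the claims follow.

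Now fix $S\in\mathcal C$ and its plan $x^1,\dots,x^J$. Choose small neighborhoods $U_j$ of the directions of $x^j$ in the hemisphere, and a small cap disjoint from them. For each $j$ in turn, require that the next example lie in the cap and that the first later example outside the cap lie in $U_j$.

The $\mathcal D_\omega$-probability of the cap is at least its $\mathcal D_1$-probability. By (8), the probability of $U_j$ conditional on missing the cap is bounded below uniformly in $\omega$. So the whole event has probability bounded below. By the claims and continuity, if the neighborhoods and the cap are small enough, the event produces a pair in $\mathcal O$ from every start near $S$, using at most $2J$ strong rounds. A finite subcover of $\mathcal C$ completes the proof. ■

For a set $\mathcal G$ of states, let $N_n(\mathcal G)$ count the strong rounds up to $n$ that begin in $\mathcal G$.

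**Lemma 6** *Mark some rounds as successes, according to the state and example of the round. Suppose that from each state in $\mathcal G$, with probability at least $q$, a success occurs by the $T$th strong round. Then almost surely the first $n$ rounds contain at least $(q/2T)N_n(\mathcal G)-O(1)$ successes.*

**Proof:** Start a trial whenever the state is in $\mathcal G$ and no trial is running, and end it after $T$ strong rounds. Trials end by Lemma 2, and at least $N_n(\mathcal G)/T-1$ are complete by round $n$. Apply (6) to the indicators that a trial contains a success. ■

### Nearly Frozen States Are Rare

By (2), equatorial examples update $(\delta,A)$ by the $k$-dimensional CW rule. Suppose $g$ is an eigenvector of $A$, signed so that $\delta\cdot g\le0$. Then the example $(0,g)$ multiplies that eigenvalue by at most $1/(1+\phi^2)$. It leaves the other eigenvalues and the other components of $\delta$ unchanged. We call this *shrinking* along $g$. Shrinking along a top eigenvector reduces $\operatorname{Tr}A$ by a constant factor.

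**Lemma 7** *In case (a), there is $\gamma>0$ such that almost surely, for all large $n$,*
$$N_n\bigl(\{S:\kappa\le K,\ h(\hat S)<\gamma\}\bigr)\le c_0L_n/2.$$

**Proof:** Write $\sigma=\sqrt{\operatorname{Tr}A}$.

*Step 1: from a frozen state, a plan can make $\min(\mu_0,\|\delta\|)/\sigma$ arbitrarily large.* Shrinking makes $\mu_0/\sigma$ large, and later updates cannot decrease that ratio.

If $k\ge2$, next use equatorial examples orthogonal to $\delta$. Each adds $\phi^2$ to $\delta^\top A^{-1}\delta$. In an eigenbasis of $A$, some $\delta_j^2/A_{jj}$ is eventually as large as desired. Shrink along the other eigenvectors until $\sigma^2\le2A_{jj}$.

If $k=1$, put $y=\delta/\sqrt A$. After shrinking we have $|y|=\phi$, and by reflection we may take $y=-\phi$. Since $\phi>\sqrt2$, we can fix $m\in(0,\phi)$ so close to $\phi$ that
$$y_*:=\frac a{1-s}=\frac{1+s}{\phi s}<\phi.$$
Whenever $y<0$, some example $(t,1)$ has this margin. It gives
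$$y'=(y+a)/s,\qquad\text{that is,}\qquad -y'-y_*=(-y-y_*)/s.\tag{9}$$
Repeating it sends $y$ to $-\infty$.

*Step 2: once large, the ratio is repeatedly squared.* Work in the original coordinates, up to a scalar multiple of the state. Put $D=\min(1,\|\delta\|)$ and $\rho=D/\sigma$. Fix $B\ge1$, and call a round with $m\le-B$ a success. Assume that
$$\rho\ge32,\qquad h\le\min\{1/(4\phi),\,(8B)^{-2}\},$$
and that $\mu_0$ remains in $[1/2,2]$ until a success.

Normalize examples by $\|g\|=1$. An update requires $t/4\le\|\delta\|+\phi\sigma$, an event of probability at most $CD$. For any unit $f\in\mathbb R^k$, the conditions
$$\delta\cdot g\le-\|\delta\|/2,\qquad|f\cdot g|\ge c,\qquad D/16\le t\le D/8\tag{10}$$
have probability at least $cD$, and they imply $\mu\cdot x\le-D/4$. So the next update satisfies (10) with probability at least $c$.

Suppose it satisfies (10) and is not a success. Then $D/4<B\sqrt v\le B(\sigma+hD/8)$, so $\rho<8B$. It follows that $hD\le\sigma/\rho$, that $\sqrt v\le2\sigma$, and that $|m|\ge\rho/8$. By (4), $\|x\|_{\Sigma'}=s\sqrt v\le16\sigma/(\phi\rho)$. Using $\mu'\cdot x=\phi\|x\|_{\Sigma'}$, we get
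$$\|g\|_{A'}\le\|x\|_{\Sigma'}+th\le\frac{C\sigma}\rho,\qquad \|\delta'\|\ge\mu_0't-\mu'\cdot x\ge\frac D{32}-\frac{16D}{\rho^2}\ge\frac D{64}.$$

Starting from $\rho\ge32\cdot64^k$, take a block of $k$ such updates, each time with $f$ orthogonal to the earlier vectors $g$ of the block. The matrix of these $k$ unit vectors has determinant at least $c$ in absolute value, so its least singular value is at least $c$. Since $A$ never increases, the block ends with $\sigma_{\rm new}\le C\sigma/\rho$ and $D_{\rm new}\ge64^{-k}D$. Thus, with probability at least $q_1$, the block contains a success or ends with $\rho_{\rm new}\ge c_1\rho^2$. The constants $q_1,c_1>0$ do not depend on $B$.

Let $\rho_0=\max(32\cdot64^k,\,2/c_1)$. From $\rho\ge\rho_0$, each block at least squares $c_1\rho\ge2$. Once $\rho\ge8B$, an update satisfying (10) is a success. So for large $B$, a success occurs within $C\log\log B$ updates with probability at least $(\log B)^{-C}$.

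*Step 3: comparison with Lemma 1.* By Step 1, Lemma 5 applies to the frozen part of $\mathcal K$, with the target that the final state satisfy
$$\mu_0>\tfrac12(K+1)^{-1/2},\qquad\min(\mu_0,\|\delta\|)>\rho_0\sigma.$$
The resulting $T$, $q$ and neighborhood do not depend on $B$. For small $\gamma$, the neighborhood contains $\mathcal K\cap\{h<\gamma\}$.

On reaching the target, return to the original coordinates and scale so that $\mu_0=1$. Then $\rho>\rho_0$ because $\omega\le1$, and $h\le2\gamma\sqrt{K+1}$ because variances never increase. Each update before a success changes $\mu_0$ by at most $(B+\phi)h$. So if $\gamma$ is small enough in terms of $B$, the assumptions on $h$ and $\mu_0$ in Step 2 hold for all $C\log\log B$ updates.

By (5), there are at most $CL_n/B^2$ successes. Lemma 6 then bounds the count in the statement by $C(\log B)^CB^{-2}L_n+O(1)$. Choose $B$ large and then $\gamma$ small. ■

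### A Standard Position

Let $p=P_{00}$, let $w\in\mathbb R^k$ be the rest of the first column of $P$, and put $z=\theta_0/\sqrt p$. For $\zeta\ge\phi$, define the settled state $E_\zeta=((\zeta,-\phi,0,\dots,0),\,I)$.

**Lemma 8** *From every regular settled state, moves can reach states $S^j$ for which there are $G_j=\operatorname{diag}(\beta_j,W_j)\in\Gamma$ and $\zeta\ge\phi$ with $G_jS^j\to E_\zeta$ and $\beta_j\|W_j^{-1}\|\to0$.*

**Proof:** Make moves that shrink along a top eigenvector of $A$. After $j$ moves, $\operatorname{Tr}A$ is exponentially small in $j$, while $Z=O(j)$. Since $\|\delta\|^2\le Z\operatorname{Tr}A$, the vector $\delta$ is exponentially small too. Also $z^2\le Z$.

By (3), neither equatorial examples nor $e$ change $w$, and $p$ never decreases. The off-diagonal column of $\Sigma$ is $-Aw/p$, and
$$h^2=\frac1p+\frac{w^\top Aw}{p^2},\qquad m(e)=\frac{z-w\cdot\delta/\sqrt p}{\sqrt{1+w^\top Aw/p}}.$$
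So $m(e)-z$ is exponentially small throughout move $j$.

A move begins with $m(e)\ge\phi$, and its equatorial update fixes $p$ and $\theta_0$. Its update on $e$ therefore has exponentially small $a$ and $b$. That update multiplies $p$ by at most $1+b$ and adds at most $(1+\phi^2)a\sqrt p$ to $\theta_0$. Hence $p$ and $\theta_0$ converge, $h$ has a positive limit, and $m(e)\to\zeta\ge\phi$.

After move $j$, make one more move with the equatorial example $g=-A^{-1}\delta$ (any $g\neq0$ if $\delta=0$), and call the result $S^j$. By Lemma 1, its equatorial update leaves $\delta^\top A^{-1}\delta=\phi^2$. At that moment set $\beta_j=1/h$ and $W_j=OA^{-1/2}$, with $O$ orthogonal and $W_j\delta=(-\phi,0,\dots,0)$.

The transformed covariance has identity diagonal blocks and off-diagonal column $-OA^{1/2}w/(ph)\to0$. So the transformed state tends to $E_\zeta$, and the closing update on $e$ preserves this limit. Finally, $\beta_j\|W_j^{-1}\|=\|A\|^{1/2}/h\to0$. ■

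### Planar Coordinates

For a regular state with $d=2$, keep $z$ as above and put
$$y=\delta/\sqrt A,\qquad\chi=-we^{-L/2},\qquad\lambda=pe^{-L/2}.$$
Since $A=pe^{-L}$, the map $\operatorname{diag}(\sqrt p,1/\sqrt A)$ takes the state to mean $(z+y\chi,\,y)$ and covariance $\begin{pmatrix}1+\chi^2&\chi\\ \chi&1\end{pmatrix}$. Thus $(z,y,\chi)$ determines the state up to $\Gamma$, and
$$Z=z^2+y^2,\qquad m(e)=\frac{z+y\chi}{\sqrt{1+\chi^2}},\qquad\frac\delta{\mu_0}=\frac{\lambda y}{z+y\chi}.\tag{11}$$

Represent an example by the unit vector
$$\xi=(\xi_0,\xi_1)=v^{-1/2}\bigl(t/\sqrt p,\ \sqrt A\,(g-wt/p)\bigr).$$
Every unit vector with $\xi_0\ge0$ arises in this way, and $m=z\xi_0+y\xi_1$. From (2) and (3) we get $p'=(1+b\xi_0^2)p$. With $r=s(1+b\xi_0^2)$, they also give
$$z'=\frac{z+(1+\phi^2)a\xi_0}{\sqrt{1+b\xi_0^2}},\qquad y'=\frac{y+a\xi_1}{\sqrt{\xi_0^2+s^2\xi_1^2}},\qquad\chi'=r\chi-\phi a\xi_0\xi_1,\qquad\lambda'=r\lambda.\tag{12}$$
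The denominator of $y'$ equals $s\sqrt{p'/p}$. We record three consequences.

1. Every update preserves $z\ge\phi$. Indeed, $\sqrt{1+b\xi_0^2}\le1+\xi_0(1/s-1)$ by convexity, and $(1+\phi^2)a\ge\phi(1/s-1)$.
2. Updates with $\xi_1\ge0$ preserve $\chi\le0$.
3. A state with $z\ge\phi$, $y\le-\phi$ and $\chi\le0$ is settled, by (11).

### Steering to a Reversal

**Lemma 9** *In case (a), for every regular state and every $\varepsilon'>0$, some plan has $\|\delta\|<\varepsilon'\mu_0$ before its last example and $\|\delta\|<-\varepsilon'\mu_0$ after it.*

**Proof:** Call a regular state *reversible* if the last example of some plan takes $\mu_0$ from positive to negative. Reversible states form an open $\Gamma$-invariant set.

For regular settled states, write $S\Rightarrow S'$ if $S'$ is a limit of $\Gamma$-images of states reachable from $S$ by moves. Moves are continuous and equivariant, so this relation is transitive. It is also closed in $S'$. If $S\Rightarrow S'$ and $S'$ is reversible, then so is $S$.

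*Step 1: for a large constant $Y$, planar states with $z\ge\phi$, $y\le-Y$ and $\chi\le0$ are reversible.* Repeatedly use $\xi=(-y,z)/\sqrt Z$. Then $m=0$, $s=(1+\phi^2)^{-1/2}$ and $a=\phi s$, and each update adds $\phi^2$ to $Z$.

We check by induction that $y\le-Y/2$ persists. If $\xi_1\ge1/2$, the denominator of $y'$ is at most a constant less than $1$, so $y'\le y$ when $Y$ is large. If $\xi_1<1/2$, then $|y|=\xi_0\sqrt Z\ge\frac{\sqrt3}2Y$, so $y'\le y+\phi\le-Y/2$. By facts 1–3 all these states are settled, so each update is a move.

By (12), each update multiplies $|y|\sqrt p$ by at least $1/s-2\phi/Y$, which exceeds $s^{-3/4}$ for large $Y$. After $j$ updates we have $y^2\le Z=O(j)$, so $p\ge cs^{-3j/2}/j$. Meanwhile $e^{L/2}=Cs^{-j}$. (These constants may depend on the starting state.) Hence $\lambda$ grows exponentially in $j$. The first update makes $\chi<0$, and afterwards $|\chi|/\lambda$ is nondecreasing. So $\chi\to-\infty$ exponentially.

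Finish with $\xi=(0,1)$. Its margin is $y$, so by (4) its factor $\tilde s$ is at least $c/\sqrt j$. It gives $z'=z$, $y'=\phi$ and $\chi'=\tilde s\chi$. Since $z=O(\sqrt j)$, we have $z'+y'\chi'<0$ for large $j$. By (11), $\mu_0'<0$.

*Step 2: every $E_\zeta$ is reversible.* Suppose $d\ge3$. Equatorial examples orthogonal to $\delta$ keep $\Sigma$ block diagonal, fix $\mu_0$ and $h$, and increase $\delta^\top A^{-1}\delta$ without bound. Up to $\Gamma$ they lead to $((\zeta,-Y',0,\dots,0),I)$ with $Y'\ge Y$. Step 1 then applies in the first two coordinates.

Suppose $d=2$. From $E_\zeta$, use an example with $\xi_1>0$ and small $\xi_0=\tau>0$. Its margin is near $-\phi$, so $a$ is bounded below, and
$$z'=\zeta+(1+\phi^2)a\tau+O(\tau^2),\qquad y'=\phi+O(\tau),\qquad\chi'=-\phi a\tau+O(\tau^2).\tag{13}$$
For small $\tau$ it follows that
$$z'-\max(|y'|,\phi)\,|\chi'|=\zeta+a\tau+O(\tau^2)>\phi\sqrt{1+\chi'^2}.$$
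Further shrinking updates fix $z'$, set $|y|=\phi$, and contract $\chi$ geometrically. By the last display, all these states are settled. Thus $E_\zeta\Rightarrow E_{z'}$ with $z'>\zeta$. The set $\{\zeta':E_\zeta\Rightarrow E_{\zeta'}\}$ is therefore closed and has no largest element, so it is unbounded.

We may consequently assume that $\zeta$ is as large as we like. Use examples with $\xi_1>0$ and the margin $m$ chosen for (9). They exist because $y<m<z$. Over any fixed number of updates, $\xi_0=O(1/\zeta)$, so the recursion for $y$ tends to (9) as $\zeta\to\infty$. For large $\zeta$, $y$ therefore decreases from $-\phi$ to below $-Y$. The states along the way are settled by facts 1–3, and Step 1 applies.

*Step 3: making the angles small.* Settle the given state, and take $S^j$, $G_j$ and $\zeta$ from Lemma 8. Fix a reversing plan for $E_\zeta$ and run it from $G_jS^j$. The outcomes converge. So for large $j$, the sign of $\mu_0$ changes at the last example, and $\|\delta\|/|\mu_0|$ is bounded just before and after it. Pulling the plan back by $G_j^{-1}$ multiplies both ratios by at most $\beta_j\|W_j^{-1}\|$, which tends to zero. ■

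### An Invariant Region in the Plane

**Lemma 10** *In case (b), the region $\mathcal T=\{z\ge\phi,\ |y|\le\phi\}$ is invariant. Almost surely, a run that enters it has $R(\mu_n)\le n^{-1+o(1)}$.*

**Proof:** Consider an update from $\mathcal T$. By reflection we may take $\xi_1\ge0$. Fact 1 gives $z'\ge\phi$. Since $\phi^2\le2$,
$$a=(1-s)\frac{1+s}{\phi s}\ge\phi(1-s).\tag{14}$$
By concavity, $\sqrt{1-(1-s^2)\xi_1^2}\ge1-(1-s)\xi_1$. Together with (12) and (14), this gives $y'\ge-\phi$.

For the upper bound, put $u=z\xi_1-y\xi_0$. Then $z=m\xi_0+u\xi_1$ and $y=m\xi_1-u\xi_0$. As $m<\phi\le z$, we have $u>0$. Hence $y+a\xi_1=\phi s\xi_1-u\xi_0$ gives $y'\le\phi$, with strict inequality if $\xi_0>0$. This proves invariance.

Within $\mathcal T$ we have $m\ge-\phi$, so $a$, $b$ and $\ell$ are bounded and mutually comparable. By (14), $z\xi_0\le m+\phi=\phi s-a+\phi\le2\phi s$. Therefore
$$(z'^2-z^2)(1+b\xi_0^2)\ge2(1+\phi^2)az\xi_0-bz^2\xi_0^2\ge2az\xi_0.$$
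So $z$ is nondecreasing. If $z\to\infty$, then $\xi_0\to0$ along the updates. If $z$ is bounded, then $\sum a\xi_0<\infty$.

We have $\log r=-\ell/2+\log(1+b\xi_0^2)$, and $\sum\ell=\infty$ by Lemma 2. In both cases, then, $\log\lambda_n=-(1/2-o(1))L_n$.

Next, $|\chi'|\le r|\chi|+\phi a\xi_0$. In the first case, eventually $r\le1-c\ell$, and the added term is $o(\ell)$. In the second, the added terms are summable, and products of consecutive factors $r$ are bounded and tend to zero from any fixed start. Either way $\chi\to0$.

By (11), eventually $\mu_0>0$ and $|\delta|/\mu_0\le2\lambda_n$. Lemma 2 gives $\lambda_n\le n^{-1+o(1)}$. ■

### Finishing the Proof

*Part (a).* By Lemmas 2 and 7, eventually at least $c_0L_n/2$ strong rounds begin at states whose rescalings lie in $\mathcal C=\mathcal K\cap\{h\ge\gamma\}$. By Lemma 4, this is a compact set of regular states.

Apply Lemma 5 to the plans of Lemma 9 with $\varepsilon'=\varepsilon/\Lambda$. Undoing the rescaling multiplies $\|\delta\|/|\mu_0|$ by $\omega\le1$, so each resulting pair of states is an $\varepsilon$-reversal. Lemma 6 gives $V_n(\varepsilon)\ge cL_n$ for large $n$.

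The round after a reversal is a mistake with probability at least $1/2$. So (6) gives $M_n\ge V_n(\varepsilon)/3$ for large $n$. Finally, $M_n\le CL_n$ by (5), and $L_n\ge(2-o(1))\log n$ by Lemma 2.

*Part (b).* Consider the open $\Gamma$-invariant sets
$$\mathcal O_1=\{\Sigma\succ0,\ z>\phi,\ |y|<\phi\},\qquad\mathcal O_2=\{\mu_0>2\phi h,\ |\delta|<\phi\sqrt A\}.$$
A state of the run that lies in either set is in $\mathcal T$. For $\mathcal O_2$, this follows from $z\ge0$ and $z^2+y^2=Z\ge m(e)^2>4\phi^2$.

The update (13) takes $E_\zeta$ into $\mathcal O_1$, by the strict upper bound in the proof of Lemma 10. So by Lemma 8, every regular state has a plan that ends in $\mathcal O_1$. From a frozen state, reflect so that $y\le0$ and use $(t,1)$ with small $t>0$. This gives $y'=\phi-(m-y)/s\in(0,\phi)$, so the plan ends in $\mathcal O_2$.

Lemma 5 now applies to all of $\mathcal K$. By Lemmas 2 and 6, the run enters $\mathcal T$ almost surely, and Lemma 10 gives the rate. ■
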